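# A Short Proof of the Breakdown Point of the Multivariate Least Trimmed Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agulló, Croux and Van Aelst showed that the multivariate least trimmed squares estimator with subset size $h$ has breakdown point $\min(n-h+1,h-k)/n$ when there are at least two responses and $k<h$ is the largest number of observations on a hyperplane through the origin. We give a short proof. One matrix inequality yields the lower bound, and the normal equations yield the upper bound. As in the original proof, residual scatter is measured about zero and an $h$-subset with singular design counts as breakdown. Examples show that the formula can fail if either convention is dropped. We also give a direct proof of Fisher-consistency for nondegenerate carriers and independent elliptical errors with a strictly decreasing radial density.

*Keywords:* Multivariate Regression, Breakdown Point, Least Trimmed Squares, Minimum Covariance Determinant, Fisher-consistency.

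## 1 Introduction

Let $Z_n=\{z_i=(x_i,y_i);\ i=1,\dots,n\}$ be a sample with carriers $x_i\in\mathbb R^p$ and responses $y_i\in\mathbb R^q$, to which the model
$$y_i=\mathcal B^tx_i+\varepsilon_i,\qquad \mathcal B\in\mathbb R^{p\times q},$$
is fitted. The multivariate least trimmed squares (MLTS) estimator applies least squares (LS) to the $h$ observations whose residual scatter has the smallest determinant. It extends the least trimmed squares and minimum covariance determinant (MCD) estimators of Rousseeuw (1984), and is due to Agulló, Croux and Van Aelst (2002, 2008). We write ACV for their 2002 report, to which all numbering and comments below refer. Our main aim is a simpler proof of their Theorem 1, the exact breakdown point.

For the lower bound, ACV introduce two geometric constants and estimate the smallest and the largest eigenvalue of the residual scatter separately. Their upper bound passes through a second characterization of the estimator. Breakdown results for related estimators are given by Van Aelst and Willems (2005), Roelant et al. (2009), Kudraszow and Maronna (2011) and Lopuhaä et al. (2022). The last of these also bounds the smallest eigenvalue, the largest eigenvalue and the coefficients in successive steps. General lower bounds for trimmed estimators follow from the $d$-fullness technique of Vandev (1993), see Müller (2013), once the relevant sublevel sets are shown to be compact.

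We keep the counting argument common to this literature, and ACV's idea of placing outliers on a hyperplane. The simplification comes from treating $(x_i,y_i)$ as a single vector. The residual scatter of enough original observations then dominates a multiple of $I_q+\mathcal B^t\mathcal B$, whose determinant controls $\mathcal B$ directly. Comparing scatter matrices in the positive semidefinite order is itself a familiar device; see Gallegos and Ritter (2005) for the trimmed determinant criterion in clustering.

Section 2 defines the estimator and states the inequality. Section 3 gives the breakdown point and examines the conventions behind it. Section 4 treats Fisher-consistency (Theorem 3 of ACV) by an independent argument, and Section 5 concludes. The proofs are collected in the Appendix and use no result of ACV.

## 2 Definition and properties

A *hyperplane* is a set $\{(x,y);\ \beta^tx+\gamma^ty=0\}$ with $(\beta,\gamma)\ne0$. It is *vertical* if $\gamma=0$. Let $k=k(Z_n)$ be the largest number of observations on one hyperplane. We assume $k<h\le n$, which ACV call *general position*. Matrices carry the operator norm, and $S\succeq T$ means that $S-T$ is positive semidefinite.

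For $H\subset\{1,\dots,n\}$ put
$$r_j(\mathcal B)=y_j-\mathcal B^tx_j,\qquad S(H,\mathcal B)=\sum_{j\in H}r_j(\mathcal B)r_j(\mathcal B)^t.$$
The LS fit $\hat{\mathcal B}_{LS}(H)$ solves the normal equations
$$\Big(\sum_{j\in H}x_jx_j^t\Big)\mathcal B=\sum_{j\in H}x_jy_j^t.\tag{2.1}$$

**Definition 1.** *Let $\hat H$ be any minimizer of $D(H):=\det S(H,\hat{\mathcal B}_{LS}(H))$ over the subsets of size $h$. The MLTS estimator is $\hat{\mathcal B}_{MLTS}=\hat{\mathcal B}_{LS}(\hat H)$.*

Two conventions of ACV need to be made explicit. First, the matrix $S$ is not centered. Their Definition 1 subtracts the mean residual, which is zero in a model with intercept, but their Proposition 1, their functional and their proofs rely on the uncentered matrix. Second, a contaminated sample may have a subset on which the LS fit is undefined. At the end of their proof of Theorem 1, ACV give such a fit infinite norm. We state this as follows.

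> **(C)** If the carriers of some $h$-subset do not span $\mathbb R^p$, the estimator is counted as having broken down.

By "without (C)" we mean that any solution of (2.1) may be used instead. All solutions have the same residuals on $H$, so $D(H)$ is unambiguous.

**Lemma 1.** *There is a $c>0$, depending only on $Z_n$, with the following property. If $H$ indexes a collection of points that includes $k+1$ observations of $Z_n$, then its carriers span $\mathbb R^p$ and*
$$\det S(H,\mathcal B)\ge c^q\,(1+\|\mathcal B\|^2)\qquad\text{for all }\mathcal B\in\mathbb R^{p\times q}.\tag{2.2}$$

## 3 Breakdown point

Following Donoho and Huber (1983), $\varepsilon_n^*(\hat{\mathcal B}_{MLTS},Z_n)$ is the smallest fraction $m/n$ for which the estimator is unbounded over the samples obtained by replacing $m$ observations of $Z_n$.

**Theorem 1.** *Let $q>1$ and $k(Z_n)<h\le n$. Under (C), however ties are resolved in Definition 1,*
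$$\varepsilon_n^*(\hat{\mathcal B}_{MLTS},Z_n)=\frac{\min(n-h+1,\ h-k(Z_n))}{n}.\tag{3.1}$$
*The formula also holds without (C) if $n-h+1\le h-k(Z_n)$, or if some non-vertical hyperplane contains $k(Z_n)$ observations.*

The first assertion is Theorem 1 of ACV. The second shows that (C) is rarely needed. For instance, if every $p$ carriers are linearly independent, a vertical hyperplane contains at most $p-1$ observations. Since $k\ge p+q-1$, the last condition of the theorem then holds.

**Remark 1.** The outliers in the proof only use carriers that occur in $Z_n$. Hence (3.1) remains valid when an intercept must be preserved by the contamination. Taking $p=1$ and $x_i=1$ gives the breakdown point of the MCD location estimator in dimension $q>1$, with $k$ the largest number of $y_i$ on an affine hyperplane.

Neither convention can simply be removed.

**Proposition 1.** *Let $p=1$, $q=2$ and $h=4$.*

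*(a) Without (C), there is a sample with $n=6$ and $k=3$ for which $\varepsilon_n^*\ge 2/6$, whereas (3.1) gives $1/6$.*

*(b) If $S$ is centered at the mean residual in a model without intercept, there is a sample with $n=5$ and $k=2$ for which $\varepsilon_n^*=1/5$, whereas (3.1) gives $2/5$.*

Part (a) is related to an observation of Mili and Coakley (1996) in univariate regression: for structured designs and small $h$, the breakdown point can depend on the responses as well as on the design.

## 4 The Functional

Let $P$ be the distribution of $(x,y)$, where $y=\mathcal B^tx+\varepsilon$ and $q\ge1$. Assume that:

- $P(\beta^tx=0)<1$ for all $\beta\neq0$;
- $\varepsilon$ is independent of $x$ and has density $g(u^t\Sigma^{-1}u)/\sqrt{\det\Sigma}$, with $\Sigma$ positive definite and $g$ strictly decreasing.

These conditions follow from those of ACV. Fix $0<\alpha<1$. Let $F_0$ be the distribution with density $g(u^tu)$, and define $q_\alpha$ and $c_\alpha$ by
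$$F_0(\|u\|^2\le q_\alpha)=1-\alpha,\qquad c_\alpha=(1-\alpha)\Big/\int_{\|u\|^2\le q_\alpha}u_1^2\,dF_0(u).$$

Call $(A,b)$ *admissible* if $A$ is measurable, $P(A)=1-\alpha$, $b\in\mathbb R^{p\times q}$, and
$$\Sigma_A(b)=\frac1{1-\alpha}\int_A(y-b^tx)(y-b^tx)^t\,dP$$
is finite. The MLTS functional is $(b,c_\alpha\Sigma_A(b))$ for an admissible pair minimizing $\det\Sigma_A(b)$. For fixed $A$, the LS fit on $A$, when it exists, minimizes $\Sigma_A(b)$ in the order $\succeq$. So this is the functional of ACV, except that $A$ need not be bounded. They require boundedness in their definition but use cylinders in their Lemma 2. The next result covers both readings.

**Theorem 2.** *Under the assumptions above, the minimum of $\det\Sigma_A(b)$ is attained, and every minimizing pair satisfies*
$$b=\mathcal B\qquad\text{and}\qquad c_\alpha\Sigma_A(b)=\Sigma.$$
*If only bounded sets $A$ are allowed, these equalities hold for every minimizing pair that exists.*

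ACV derive this from a characterization by cylinders, a symmetry argument for the estimating equation, and the known Fisher-consistency of the MCD (Butler et al. 1993). Our proof compares objective values directly. Its two ingredients are classical: the bathtub principle (Lieb and Loss 2001), and the comparison of an ellipsoid with a centered ball of equal volume, which underlies the uniqueness of S-functionals (Davies 1987). Both are proved where they are used.

## 5 Conclusions

Under the conventions of Section 2, the breakdown point of the MLTS follows from inequality (2.2) and the normal equations. The argument covers every rule for resolving ties. It also isolates the one case that needs (C): when $h-k<n-h+1$ and every hyperplane containing $k$ observations is vertical. For the elliptical model of Section 4, Fisher-consistency follows from one chain of inequalities. We have not revisited the algorithm or the influence function of ACV.

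## 6 Appendix

**Proof of Lemma 1.** Any $k+1$ observations of $Z_n$ span $\mathbb R^{p+q}$, so their carriers span $\mathbb R^p$. The matrices $\sum_{j\in J}z_jz_j^t$ with $\#J=k+1$ are therefore positive definite. Let $c>0$ be the smallest of their finitely many eigenvalues.

Write $r_j(\mathcal B)=Lz_j$ with $L=(-\mathcal B^t,\ I_q)$. If $J\subset H$ indexes $k+1$ original observations, then
$$S(H,\mathcal B)\ \succeq\ L\Big(\sum_{j\in J}z_jz_j^t\Big)L^t\ \succeq\ cLL^t=c\,(I_q+\mathcal B^t\mathcal B).$$
All eigenvalues of $I_q+\mathcal B^t\mathcal B$ are at least $1$, and the largest is $1+\|\mathcal B\|^2$. Taking determinants gives (2.2). □

**Proof of Theorem 1.** *Lower bound.* Let $V$ be the largest value of $D(H)$ over the $h$-subsets of $Z_n$. Replace $m<\min(n-h+1,h-k)$ observations. Every $h$-subset keeps at least $k+1$ original observations, so Lemma 1 applies to it and (C) does not come into play. Some $h$-subset is untouched. Hence
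$$c^q\,(1+\|\hat{\mathcal B}_{MLTS}\|^2)\le D(\hat H)\le V,$$
and the estimator is bounded.

*Upper bound.* Take a nonzero carrier $x_0$ from the sample. Replace $m$ observations by copies of $(x_0,\ y_0+\lambda u)$, where $y_0$ and $u\ne0$ are fixed and $\lambda\to\infty$. If $\hat H$ contains $\ell$ of these outliers, (2.1) reads
$$\Big(\sum_{j\in\hat H}x_jx_j^t\Big)\hat{\mathcal B}_{MLTS}=\ell\lambda\,x_0u^t+O(1).\tag{6.1}$$
The matrix in parentheses stays bounded. So the estimator breaks down whenever $\ell\ge1$ for all $\lambda$. For $m=n-h+1$ this is automatic.

For $m=h-k$, take a hyperplane $\beta^tx+\gamma^ty=0$ containing $k$ observations, and replace $h-k$ of the others.

If $\gamma\ne0$, choose $y_0$ with $\beta^tx_0+\gamma^ty_0=0$, and choose $u\ne0$ orthogonal to $\gamma$, which is possible since $q>1$. The hyperplane now contains an $h$-subset $H_0$. On $H_0$, least squares fits the response $\gamma^ty=-\beta^tx$ exactly. All residuals are thus orthogonal to $\gamma$, and $D(H_0)=0$. By Lemma 1, subsets without outliers have $D(H)>0$. Hence $\ell\ge1$.

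If $\gamma=0$, use instead copies of one of the $k$ observations as replacements. Then $h$ carriers are orthogonal to $\beta\neq0$, which is breakdown by (C).

Only this last case uses (C), and it is not needed under either condition in the second assertion. □

**Proof of Proposition 1.** (a) Take the observations
$$a_1=(0,2,0),\quad a_2=(0,0,2),\quad a_3=(0,2,2),$$
$$b_1=(1,0,0),\quad b_2=(1,1,2),\quad b_3=(1,2,1),$$
where the first coordinate is the carrier. The only linearly dependent triple is $\{a_1,a_2,a_3\}$, so $k=3$.

Replace one observation. Suppose that $\hat H$ contains $a_1,a_2,a_3$, all unaltered. Their residuals do not depend on $\mathcal B$, so
$$D(\hat H)\ge\det\begin{pmatrix}8&4\\4&8\end{pmatrix}=48.$$
Two of the $b_i$ are also unaltered. Let $d$ be the difference of their responses. Together with $a_1$ and $a_2$ they form a subset with
$$D=\det(4I_2+dd^t/2)=16+2\|d\|^2\le26,$$
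a contradiction.

So $\hat H$ always contains three original observations that span $\mathbb R^3$. The proof of Lemma 1, with $c$ taken over the spanning triples, gives (2.2) for $\hat H$. An untouched $4$-subset exists, so $D(\hat H)\le V$ as before, and the estimator is bounded.

(b) Take $z_i=(i,i^2,i^3)$ for $i=1,\dots,5$. Any three of these points are linearly independent, so $k=2$, and any four are affinely independent. Replace $z_5$ by $(-6,\lambda,6\lambda+72)$.

With $\gamma=(-6,1)^t$, this outlier and $z_1,z_2,z_3$ all satisfy $\gamma^ty=6-11x$, and their carriers sum to zero. Their LS residuals therefore satisfy $\gamma^tr_j=6$, so the centered determinant vanishes. For $\{z_1,\dots,z_4\}$ the centered determinant is positive by affine independence. Hence $\hat H$ contains the outlier, and (6.1) gives breakdown. □

**Proof of Theorem 2.** After substituting $\Sigma^{-1/2}(y-\mathcal B^tx)$ for $y$, we may assume $\mathcal B=0$ and $\Sigma=I_q$. Put $\tau=q_\alpha$ and $A_0=\{(x,y);\ \|y\|^2\le\tau\}$. By spherical symmetry, $\Sigma_{A_0}(0)=I_q/c_\alpha$.

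Let $(A,b)$ be admissible. Since $y$ has a density given $x$, the matrix $\Sigma_A(b)$ is positive definite. Write it as $sM$ with $s>0$ and $\det M=1$, and put $d^2=(y-b^tx)^tM^{-1}(y-b^tx)$. Taking a trace gives $\int_Ad^2\,dP=(1-\alpha)qs$.

Fix $x$ and $v>0$. The ellipsoid $\{y;\ d^2\le v\}$ and the ball $\{y;\ \|y\|^2\le v\}$ have the same volume, and hence so do their two set differences. The density of $y$ is at least $g(v)$ on the ball and less than $g(v)$ outside it. So the ellipsoid has strictly smaller probability than the ball unless the two coincide, that is, unless $M=I_q$ and $b^tx=0$. Integrating over $x$ and using the assumption on the carriers, we get
$$P(d^2\le v)\le P(\|y\|^2\le v),$$
with strict inequality unless $M=I_q$ and $b=0$. Therefore
$$\begin{aligned}(1-\alpha)(\tau-qs)&=\int_A(\tau-d^2)\,dP\ \le\ E(\tau-d^2)_+=\int_0^\tau P(d^2\le v)\,dv\\&\le\int_0^\tau P(\|y\|^2\le v)\,dv=\int_{A_0}(\tau-\|y\|^2)\,dP=(1-\alpha)(\tau-q/c_\alpha).\end{aligned}$$
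Thus $\det\Sigma_A(b)=s^q\ge c_\alpha^{-q}$. The pair $(A_0,0)$ attains this bound. Equality forces $s=1/c_\alpha$, $M=I_q$ and $b=0$, as claimed.

Finally, for large $R$ choose $\tau_R$ so that $A_R=\{\|x\|\le R,\ \|y\|^2\le\tau_R\}$ has mass $1-\alpha$. As $R\to\infty$ we have $\tau_R\to\tau$ and $\Sigma_{A_R}(0)\to I_q/c_\alpha$. The infimum over bounded sets is therefore also $c_\alpha^{-q}$, and the equality case applies to any pair attaining it. □
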